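# Reversing Tseng's Correction: What Forward–Backward Splitting Tolerates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent method for the generalized split feasibility problem contains Tseng's correction with the opposite sign. We ask when the direction of this correction matters. For convex composite minimization in a real Hilbert space, with a $K$-Lipschitz gradient and a constant step size $\lambda$, we allow an arbitrary correction at most $\theta$ times as long as Tseng's. We find exactly the pairs $(\lambda K,\theta)$ for which all such iterations converge weakly to a minimizer whenever one exists. For $\theta=1$ the condition is $\lambda K<(\sqrt{73}-5)/4$, and it becomes $\lambda K<1$ when the nonsmooth term is absent. In contrast, for every step size there is a cocoercive operator on $\ell^2$, having a zero, for which the reversed correction produces unbounded iterates. For quadratic data terms such as that of the LASSO, under demiclosedness and the usual parameter conditions, the full self-adaptive split scheme converges strongly if its safety factor is below $\sqrt2-1$. This constant cannot be increased.

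*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K05, 90C25.

*Key words:* generalized split feasibility problem, Tseng's method, inexact forward–backward splitting, cocoercive operator.

## 1. Introduction

The split feasibility problem of Censor and Elfving [4] asks for a point of one closed convex set whose linear image lies in another. Extending work of Izuchukwu et al. [9], Enyi et al. [7] studied the problem of finding a point of

$$\Gamma=\{u\in (A+B)^{-1}(0)\cap \operatorname{Fix}T:\ Lu\in \operatorname{Fix}S\}.$$

Here $A$ is monotone and Lipschitz, $B$ is maximal monotone, $L$ is bounded and linear, $T$ is demicontractive and $S$ is $\zeta$-demimetric. Both papers build on Tseng's step [16],

$$z=(I+\lambda B)^{-1}(v-\lambda Av),\qquad q=z+\lambda(Av-Az).\tag{1.1}$$

The scheme of [7] is

$$\begin{cases}
x_n=u_n+\alpha_n(u_n-u_{n-1}),\\
v_n=x_n-\sigma_n\tau_nL^*(I-S)Lx_n,\\
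z_n=(I+\lambda_nB)^{-1}(v_n-\lambda_nAv_n),\\
q_n=z_n-\lambda_n(Av_n-Az_n),\\
u_{n+1}=\beta_nf(v_n)+(1-\beta_n)\big((1-\nu)q_n+\nu Tq_n\big),
\end{cases}\tag{1.2}$$

where

$$\tau_n=\frac{(1-\zeta)\|(I-S)Lx_n\|^2}{\|L^*(I-S)Lx_n\|^2},\qquad
\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|v_n-z_n\|}{\|Av_n-Az_n\|}\Big\}.$$

When a denominator vanishes, one takes $\tau_n=0$ or $\lambda_{n+1}=\lambda_n$, respectively. We have written the last line of (1.2) as it is used in the proofs of [7], with a separate letter $\nu$ for the relaxation parameter.

The correction in (1.2) has the opposite sign to that in (1.1). This may well be a misprint, since estimate (4.23) of [7] is computed with Tseng's sign. With the printed sign, the scheme diverges for a rotation (Example 6.1). The applications in [7], however, concern convex minimization, where the forward–backward step needs no correction. This suggests the following questions.

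- In convex minimization, does the direction of the correction matter, or only its length?
- How long may a correction of arbitrary direction be?
- Is the answer the same for cocoercive operators, for which the uncorrected method also converges?

We answer the first two questions, for constant step sizes, by an explicit necessary and sufficient condition (Theorems 4.3 and 4.4). The answer to the third is negative for every step size (Theorem 4.6).

Earlier results on inexact splitting control the errors in other ways. Combettes and Wajs [5] assume that they are summable. Solodov and Svaiter [13] allow relative errors but restore Fejér monotonicity with an exact extragradient step. Attouch, Bolte and Svaiter [1] obtain convergence of bounded sequences under relative errors in finite dimension, assuming the Kurdyka–Łojasiewicz property. De Klerk, Glineur and Taylor [6] treat relative gradient errors under strong convexity.

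The closest scheme known to us is that of Tran-Dinh and Nguyen-Trung [15]. It admits errors bounded by differences of operator values, but places them in the prediction step and keeps Tseng's correction. Briceño-Arias and Davis [3] apply that correction to part of the operator. Ou, Themelis and Latafat [12] determine the admissible coefficients of the analogous term in forward-reflected-backward splitting.

Our theorem assumes neither summability, nor a direction for the error, nor any regularity of the objective beyond convexity and smoothness of one term. Summability is part of the conclusion. An ordinary relative error bound would not give it (Example 6.2).

The proofs borrow three techniques. Combining smooth convex interpolation inequalities is the method of performance estimation; see [6]. Periodic orbits are used as counterexamples in [8]. Summing subgradient inequalities over time lags is the multiplier method of Zames and Falb [18], brought to optimization in [10].

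Section 2 collects the tools, and Section 3 gives the assumptions and the algorithm. The main theorems are proved in Section 4. Section 5 returns to (1.2) and the LASSO, and Section 6 contains examples.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space. An operator $A$ is *$\kappa$-cocoercive* if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y$. A map $S$ with a fixed point is *$\zeta$-demimetric*, where $\zeta<1$, if

$$\langle x-Sx,x-p\rangle\ge\tfrac{1-\zeta}{2}\|x-Sx\|^2\qquad(x\in H,\ p\in\operatorname{Fix}S).$$

For $\zeta\in[0,1)$ such a map is called *$\zeta$-demicontractive*. The fixed point set of a demimetric map is closed and convex.

**Lemma 2.1** ([2, Theorem 18.15]). *Let $F$ be convex with a $K$-Lipschitz gradient, and put $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Then*

$$\tfrac1{2K}\|\nabla F(x)-\nabla F(y)\|^2\le D(x,y)\le\tfrac K2\|x-y\|^2 .$$

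*In particular, $\nabla F$ is $1/K$-cocoercive.*

**Lemma 2.2** (Opial; see [2]). *Let $\emptyset\ne\Omega\subset H$. If $\|v_n-p\|$ converges for every $p\in\Omega$, and all weak sequential cluster points of $\{v_n\}$ lie in $\Omega$, then $\{v_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3.** *A $\kappa$-cocoercive map on a subset of $H$, with $\kappa>0$, has a $\kappa$-cocoercive extension to $H$.*

This is the Kirszbraun–Valentine theorem [17] applied to the nonexpansive map $I-2\kappa A$.

**Lemma 2.4** ([11, 14]). *A Meir–Keeler contraction $f:H\to H$ is nonexpansive and has a unique fixed point. For every $\varepsilon>0$ there is $\varrho_\varepsilon\in(0,1)$ such that $\|f(x)-f(y)\|\le\varrho_\varepsilon\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

The next lemma provides a forward and a backward average that nearly agree. Write $(\cdot,\cdot)$ for the inner product of $\ell^2(\mathbb Z;H)$, and let $(Ut)_n=t_{n+1}$.

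**Lemma 2.5.** *Let $0<\delta\le\frac12$. There are $\varrho\in(0,1)$ and a nonincreasing positive sequence $\{\pi_i\}_{i\ge1}$, with $\sum\pi_i=1$, $\pi_1\le\delta$ and $\pi_i\le\varrho^{i-1}$, such that*

$$\Pi_+:=\sum_{i\ge1}\pi_iU^i=I-X-N_+,\qquad \Pi_-:=\sum_{i\ge1}\pi_iU^{1-i}=I-X+N_- .$$

*Here $X$ is self-adjoint, $0\le X\le I$, and for all $t$,*

$$(t,N_\pm t)\ge0,\qquad \|N_\pm t\|^2\le\delta^2(t,Xt).$$

*Proof.* Fix an integer $J\ge192/\delta^2$. Put $\varepsilon_j=2^{-j}$, $\varrho_j=1-\varepsilon_j$, $\varrho=\varrho_J$ and

$$\pi_i=\frac1J\sum_{j=1}^J\varepsilon_j\varrho_j^{\,i-1}.$$

These weights have the stated properties. For $|\omega|=1$, let $y=|1-\omega|$, $D_j=\varepsilon_j^2+\varrho_jy^2$ and $x_j=\varrho_jy^2/D_j\in[0,1]$. Since $D_j=|1-\varrho_j\omega|^2$, we have

$$\frac{\varepsilon_j\omega}{1-\varrho_j\omega}=1-x_j-\frac{\varepsilon_j(1-\omega)}{D_j},\qquad
\frac{\varepsilon_j}{1-\varrho_j\bar\omega}=1-x_j+\frac{\varrho_j\varepsilon_j(1-\omega)}{D_j}.$$

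Averaging over $j$ writes the Fourier symbols of $\Pi_\pm$ as $1-x\mp n_\pm$, where $x=J^{-1}\sum x_j$ and $\operatorname{Re}n_\pm\ge0$. With $s_j=2^jy$, we have $x_J\ge\frac13\min\{1,s_J^2\}$ and

$$|n_\pm|\le\frac2J\sum_{j=1}^J\min\{s_j,s_j^{-1}\}\le\frac8J\min\{1,s_J\}\le\frac8J\sqrt{3Jx}\le\delta\sqrt x .$$

The symbols $x,n_\pm$ have real Fourier coefficients. By Parseval's identity, the corresponding operators have the required properties. ∎

## 3. Main Contributions

**Assumptions**

- **(A1)** $F:H\to\mathbb R$ is convex and has a $K$-Lipschitz gradient, with $K>0$.
- **(A2)** $G:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous.
- **(A3)** The set $\Omega$ of minimizers of $\Phi=F+G$ is nonempty.

**Algorithm 3.1.** Fix $\lambda>0$, $\theta\ge0$ and $v_1\in H$. Given $v_n$, compute

$$z_n=\operatorname{prox}_{\lambda G}(v_n-\lambda\nabla F(v_n)),$$

and choose any $v_{n+1}$ such that

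$$\|v_{n+1}-z_n\|\le\theta\lambda\|\nabla F(v_n)-\nabla F(z_n)\|.\tag{3.1}$$

Put $\gamma=\lambda K$ and $\gamma_0=(1+\sqrt{17})/4$. Define the continuous decreasing function

$$\Theta(\gamma)=\begin{cases}
1/\gamma,&0<\gamma\le\frac12,\\[1mm]
\sqrt{\dfrac{2(3-2\gamma)}{\gamma(1+2\gamma)}},&\frac12<\gamma\le\gamma_0,\\[3mm]
(2-\gamma)/\gamma^2,&\gamma_0<\gamma<2.
\end{cases}$$

We consider two alternative conditions.

- **(C1)** $\gamma<2$ and $\theta<\Theta(\gamma)$.
- **(C2)** $G=0$, $\gamma\le1$ and $\theta<1/\gamma$.

**Remark 3.2.** For $\theta=0$, Algorithm 3.1 is forward–backward splitting. For $\theta=1$ it includes Tseng's method and the reversed step of (1.2). The direction of the correction may also change adversarially at every iteration. The equation $\Theta(\gamma)=1$ reads $2\gamma^2+5\gamma-6=0$, whose positive root is $(\sqrt{73}-5)/4\approx0.886$.

## 4. Convergence Analysis

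Replacing $F,G$ by $\lambda F,\lambda G$, we assume in the proofs that $\lambda=1$. Then $A=\nabla F$ is $\gamma$-Lipschitz. Put $\kappa=1/\gamma$ and

$$d_n=v_n-z_n,\quad e_n=Av_n-Az_n,\quad r_n=d_n-e_n,\quad \Phi_n=\Phi(z_n)-\min\Phi .$$

For $n\ge2$, let

$$c_n=z_{n-1}-v_n,\qquad t_n=z_{n-1}-z_n=r_n+e_n+c_n .$$

Thus $\|c_n\|\le\theta\|e_{n-1}\|$ and $\langle e_n,d_n\rangle\ge\kappa\|e_n\|^2$. Since $d_n-Av_n\in\partial G(z_n)$, every $y\in H$ satisfies

$$\Phi(y)-\Phi(z_n)\ge\langle r_n,y-z_n\rangle+D(y,z_n),\tag{4.1}$$

$$\Phi(y)-\Phi(z_n)\ge\langle d_n,y-z_n\rangle-D(z_n,v_n).\tag{4.2}$$

Also $D(z_n,v_n)\le\langle e_n,d_n\rangle$. Through Theorem 4.3, the letter $C$ denotes constants depending only on $\gamma$ and $\theta$.

**Lemma 4.1.** *Assume (C1) or (C2). There are $b\le\frac12$ and $\eta>0$, depending only on $\gamma,\theta$, and numbers $\Psi_n$ with $0\le\Psi_n-\Phi_n\le C\|d_n\|^2$, such that*

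$$\Psi_{n-1}-\Psi_n\ge\|w_n\|^2+\eta\|e_n\|^2,\qquad w_n=r_n+be_n+\tfrac12c_n\qquad(n\ge2).\tag{4.3}$$

*Proof.* Assume (C1), and let $g=Az_{n-1}-Av_n$. Lemma 2.1 gives $D(z_{n-1},z_n)\ge\frac\kappa2\|g+e_n\|^2$. It also gives

$$\begin{aligned}D(z_{n-1},z_n)&=D(z_{n-1},v_n)+D(v_n,z_n)+\langle e_n,c_n\rangle\\&\ge\tfrac\kappa2(\|g\|^2+\|e_n\|^2)+\langle e_n,c_n\rangle .\end{aligned}$$

Combine these bounds with weights $1-a$ and $a$, where $a\in[0,1]$, and discard $\frac\kappa2\|g+(1-a)e_n\|^2$. This yields

$$D(z_{n-1},z_n)\ge a\langle e_n,c_n\rangle+\tfrac\kappa2a(2-a)\|e_n\|^2 .$$

Moreover,

$$\langle r_n,t_n\rangle=\|w_n\|^2-\|be_n+\tfrac12c_n\|^2+(1-2b)\langle r_n,e_n\rangle,$$

and $\langle r_n,e_n\rangle\ge(\kappa-1)\|e_n\|^2$. For $b\le\frac12$, inequality (4.1) therefore gives

$$\Phi_{n-1}-\Phi_n\ge\|w_n\|^2+m\|e_n\|^2+(a-b)\langle e_n,c_n\rangle-\tfrac14\|c_n\|^2,$$

where $m=(1-2b)(\kappa-1)+\frac\kappa2a(2-a)-b^2$. Since $|\langle e_n,c_n\rangle|\le\frac\theta2(\|e_n\|^2+\|e_{n-1}\|^2)$, we obtain (4.3) with

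$$\Psi_n=\Phi_n+\big(\tfrac14\theta^2+\tfrac12|a-b|\theta\big)\|e_n\|^2,\qquad \eta=m-|a-b|\theta-\tfrac14\theta^2 .$$

As $\eta$ is strictly decreasing in $\theta$, it suffices to choose $a,b$ so that $\eta=0$ at $\theta=\Theta(\gamma)$.

- If $\gamma\le\frac12$, take $a=0$ and $b=1-\kappa/2\le0$. At $\theta=\kappa$ we get $\eta=(\kappa-1)^2-(|b|+\kappa/2)^2=0$.
- If $\frac12<\gamma\le\gamma_0$, take $a=b=(2-\kappa)/(2+\kappa)\in(0,\frac12)$. Then
$$m=\frac{\kappa(3\kappa-2)}{2(\kappa+2)}=\frac{\Theta^2}4.$$
- If $\gamma_0<\gamma<2$, then $\Theta=\kappa(2\kappa-1)$. Take $a=2-2\kappa\in(0,1)$ and $b=1-\kappa+\Theta/2$. We have $1-2b=(1-\kappa)(2\kappa-1)>0$ and $a-b=1-\kappa/2-\kappa^2>0$. At $\theta=\Theta$,
$$\eta=-(1-\kappa)^2(2\kappa-1)+2\kappa^2(1-\kappa)-(1-\kappa)^2-2(1-\kappa)\Theta=0 .$$

Now assume (C2). Then $d_n=Av_n$, and $\Lambda_n=F(v_n)-\frac12\|d_n\|^2$ satisfies $0\le\Lambda_n-F(z_n)\le\frac12\|d_n\|^2$. Since $\kappa\ge1$, Lemma 2.1 gives

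$$F(v_{n-1})-F(v_n)\ge\langle d_n,d_{n-1}+c_n\rangle+\tfrac12\|d_{n-1}-d_n\|^2 .$$

Take $b=1-\kappa/2$, so that $w_n=d_n+\frac12(c_n-\kappa e_n)$. Then

$$\begin{aligned}
\Lambda_{n-1}-\Lambda_n&\ge\|d_n\|^2+\langle d_n,c_n\rangle\\
&=\|w_n\|^2+\kappa\langle d_n,e_n\rangle-\tfrac14\|c_n-\kappa e_n\|^2\\
&\ge\|w_n\|^2+\tfrac12\kappa^2\|e_n\|^2-\tfrac12\theta^2\|e_{n-1}\|^2 .
\end{aligned}$$

Hence (4.3) holds with $\Psi_n=\Lambda_n-\min F+\frac12\theta^2\|e_n\|^2$ and $\eta=\frac12(\kappa^2-\theta^2)$. ∎

Because $d_n=w_n+(1-b)e_n-\frac12c_n$, Lemma 4.1 implies $\|d_n\|^2\le C(\Psi_{n-2}-\Psi_n)$ for $n\ge3$. Thus

$$\sum_{n\ge N}\|d_n\|^2\le C\Psi_{N-2}\qquad(N\ge3).\tag{4.4}$$

The sequences $d,e,r,c,t,w$ are therefore square summable, and $\Phi_n$ has a limit $\Phi_\infty$.

Square summable errors can still carry the iterates to infinity. The next lemma is the key to excluding this: it bounds a whole tail of the errors by the residuals near the start of that tail.

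**Lemma 4.2.** *Assume (C1) or (C2). There is $\varrho\in(0,1)$, depending only on $\gamma,\theta$, such that*

$$\sum_{n\ge N}\|e_n\|^2\le C\sum_{j\ge0}\varrho^j\|d_{N+j}\|^2\qquad(N\ge1).\tag{4.5}$$

*Proof.* A tail of a run of Algorithm 3.1 is again a run, so we may take $N=1$. Apply Lemma 2.5 with a number $\delta$ to be chosen. Constants written $C_\delta$ may depend on $\delta$, while those written $C$ do not. Put

$$E^2=\sum_{n\ge1}\|e_n\|^2,\qquad Q=\sum_{j\ge0}\varrho^j\|d_{1+j}\|^2,\qquad \Delta=\Phi_1-\Phi_\infty .$$

Regard $d,e,r,c,t,w$ as elements of $\ell^2(\mathbb Z;H)$ by keeping their entries for $n\ge2$ and setting all other entries to zero. Then $\|e\|\le E$ and $\|c\|\le\theta E$. Let

$$\bar t=t-Xt,\qquad Z=(t,Xt)^{1/2},$$

and note that $\|Xt\|\le Z$. We compare three estimates of $\Delta$.

*Descent.* Summing (4.3) gives

$$\|w\|^2+\eta E^2\le\Delta+CQ.\tag{4.6}$$

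*Comparison with later iterates.* By (4.1), $\Phi_n-\Phi_{n+m}\le\langle r_n,\sum_{i=1}^mt_{n+i}\rangle$. Sum over $n\ge2$, multiply by $\pi_m-\pi_{m+1}$, and sum over $m\ge1$. The result is

$$\sum_{i\ge1}\pi_i(\Phi_{i+1}-\Phi_\infty)\le(r,\Pi_+t).$$

Inequality (4.1) also gives $\Phi_j-\Phi_{j+1}\le C(\|d_j\|^2+\|d_{j+1}\|^2)$ for $j\ge1$. The left side above is thus at least $\Delta-C_\delta Q$. Since $r=t-e-c$ and $(t,N_+t)\ge0$, we conclude that

$$\Delta\le(r,\bar t)+(1+\theta)\delta EZ+C_\delta Q.\tag{4.7}$$

*Comparison with earlier iterates.* Set $z_j=z_1$ for $j\le1$. Use (4.2) with $y=z_{n-m}$ and sum over $n\ge2$:

$$m\Delta\ge\sum_{i=1}^m(d,U^{1-i}t)-(e,d).$$

The same weights give $\Delta\ge(d,\Pi_-t)-\pi_1(e,d)$. As $d=t-c$, $(t,N_-t)\ge0$ and $(e,d)\ge0$, it follows that

$$\Delta\ge(d,\bar t)-\theta\delta EZ-\delta(e,d).\tag{4.8}$$

Now $d-r=e$ and

$$(e,d)=(e,\bar t)+(e,Xt-c)\le(e,\bar t)+EZ+\theta E^2.$$

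Comparing (4.7) with (4.8), and using $\delta\le\frac12$, we find

$$(e,\bar t)\le C\delta(EZ+E^2)+C_\delta Q.\tag{4.9}$$

Let $g=(1-b)e+\frac12c$. Then $w=t-g$, $r=t-2g+(1-2b)e$ and $\|g\|\le CE$. Furthermore,

$$\|w\|^2-(t-2g,\bar t)=\|g\|^2+Z^2-2(g,Xt)\ge(Z-\|g\|)^2 .$$

Since $1-2b\ge0$, inequalities (4.6), (4.7) and (4.9) combine to give

$$(Z-\|g\|)^2+\eta E^2\le C\delta(EZ+E^2)+C_\delta Q .$$

Finally, $EZ\le(Z-\|g\|)^2+CE^2$. For $\delta$ small enough in terms of $\gamma$ and $\theta$, the first term on the right is at most half of the left side. This proves (4.5). ∎

**Theorem 4.3.** *Assume (A1)–(A3) and either (C1) or (C2). Then, for every run of Algorithm 3.1, $\{v_n\}$ and $\{z_n\}$ converge weakly to the same point of $\Omega$. With $R=\operatorname{dist}(v_1,\Omega)$ and a constant $C=C(\gamma,\theta)$,*

$$\lambda\sum_{n\ge1}\|\nabla F(v_n)-\nabla F(z_n)\|\le CR,\qquad \Phi(z_n)-\min\Phi\le\frac{CR^2}{\lambda n}.$$

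*Moreover, $\Phi(z_n)-\min\Phi=o(1/n)$.*

*Proof.* Let $p\in\Omega$. Monotonicity of $\partial G$ and cocoercivity of $A$ give

$$\begin{aligned}\langle d_n,z_n-p\rangle&\ge\langle Av_n-Ap,z_n-p\rangle\\&\ge\kappa\|Av_n-Ap\|^2-\|Av_n-Ap\|\|d_n\|\ge-\tfrac\gamma4\|d_n\|^2 .\end{aligned}$$

Hence $\|v_n-p\|^2-\|z_n-p\|^2\ge(1-\frac\gamma2)\|d_n\|^2$. Together with (4.2) at $y=p$, this shows that

$$\|d_n\|^2+\Psi_n\le C\big(\|v_n-p\|^2-\|z_n-p\|^2\big).\tag{4.10}$$

Put $R_M=\|v_1-p\|+\theta\sum_{n<M}\|e_n\|$. By induction, $\|z_n-p\|\le\|v_n-p\|\le R_n$. Consequently,

$$\|v_{n+1}-p\|^2-\|z_n-p\|^2\le R_{n+1}^2-R_n^2 .$$

Summing (4.10) now gives

$$\sum_{n\le M}(\|d_n\|^2+\Psi_n)\le CR_M^2.\tag{4.11}$$

By (4.4) and (4.11), for $M\ge2$,

$$\sum_{n\ge1}\min\{n,M\}\|d_n\|^2=\sum_{N\le M}\sum_{n\ge N}\|d_n\|^2\le CR_M^2 .$$

Multiply (4.5) by $N$ and sum over $N\le M$. The preceding estimate yields

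$$\sum_{n\le M}n^2\|e_n\|^2\le CR_M^2.\tag{4.12}$$

By the Cauchy–Schwarz inequality, for $M\ge N_0\ge2$,

$$R_M\le R_{N_0}+CN_0^{-1/2}R_M.$$

Fix $N_0=N_0(\gamma,\theta)$ so that $CN_0^{-1/2}\le\frac12$. Since $R_{n+1}\le(1+2\theta\gamma)R_n$, we obtain $\sup_MR_M\le2R_{N_0}\le C\|v_1-p\|$.

Choose $p=P_\Omega v_1$. Then (4.12) gives $\sum\|e_n\|\le CR$, and (4.11) gives $\sum\Psi_n\le CR^2$. As $\Psi_n$ is nonincreasing and dominates $\Phi_n$, both rates follow.

For every $p\in\Omega$ we have $\|v_{n+1}-p\|\le\|v_n-p\|+\theta\|e_n\|$, so $\|v_n-p\|$ converges. Since $d_n\to0$, $\Phi_n\to0$ and $\Phi$ is weakly lower semicontinuous, all weak sequential cluster points lie in $\Omega$. Lemma 2.2 completes the proof. ∎

The next theorem shows that (C1) is necessary, including on its boundary.

**Theorem 4.4.** *Let $\gamma>0$ and $\theta\ge0$ violate (C1). Then there is a problem satisfying (A1)–(A3) on $\mathbb R$ or $\mathbb R^2$ for which some run of Algorithm 3.1 does not converge to a minimizer. If $\theta\ge1/\gamma$, one can take $G=0$.*

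*Proof.* On $\mathbb R$, let $F(x)=\gamma x^2/2$ and $G=0$. Then $z_n=(1-\gamma)v_n$ and $e_n=\gamma^2v_n$. The constant sequence $v_n=1$ satisfies (3.1) if $\theta\ge1/\gamma$. For $\gamma<2$, the sequence $v_n=(-1)^n$ satisfies it if $\theta\ge(2-\gamma)/\gamma^2$. For $\gamma\ge2$, take $v_1=1$ and $v_{n+1}=z_n$.

It remains to treat $\frac12<\gamma\le\gamma_0$. In this range we can define $s\ge0$ by

$$2s^2=(2\gamma-1)(2+\gamma-2\gamma^2).$$

In $\mathbb R^2$, put $v=(3s,3+2\gamma)$ and $z=(s,1-2\gamma)$. Let $F(x)=\gamma x_2^2/2$, and let $G$ be the indicator function of the line $\mathbb Rz$. The vector

$$v-Av-z=(2s,\,2+\gamma-2\gamma^2)$$

is orthogonal to $z$, so $z=\operatorname{prox}_G(v-Av)$. Furthermore,

$$\frac{\|v+z\|^2}{\|Av-Az\|^2}=\frac{16(s^2+1)}{4\gamma^2(1+2\gamma)^2}=\frac{8\gamma(3-2\gamma)(1+2\gamma)}{4\gamma^2(1+2\gamma)^2}=\Theta(\gamma)^2 .$$

Thus $v_n=(-1)^nv$ is a run whenever $\theta\ge\Theta(\gamma)$. ∎

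**Corollary 4.5.** *Under (A1)–(A3), the reversed iteration*

$$v_{n+1}=z_n-\lambda(\nabla F(v_n)-\nabla F(z_n))$$

*converges weakly to a minimizer if $\lambda K<(\sqrt{73}-5)/4$. If $G=0$ or $F$ is quadratic, then $\lambda K<1$ suffices, and this range is exact for both classes.*

*Proof.* Theorem 4.3 with $\theta=1$ covers the general case and the case $G=0$.

Let $F$ be quadratic with Hessian $M$, where $0\le M\le\gamma I$ and $\gamma<1$. The operator $P=(I-M)(I+M)^{-1}$ defines an equivalent inner product. We have $v_n-v_{n+1}=(I+M)d_n$ and $r_n=(I-M)d_n$. For $p\in\Omega$, therefore,

$$\|v_{n+1}-p\|_P^2=\|v_n-p\|_P^2-2\langle r_n,z_n-p\rangle-\|r_n\|^2\le\|v_n-p\|_P^2-\|r_n\|^2 .$$

Hence $r_n\to0$ and $d_n\to0$, and (4.1) gives $\Phi_n\to0$. Lemma 2.2 applies in the new inner product.

Finally, for $F(x)=\gamma x^2/2$ and $G=0$, the iteration multiplies by $1-\gamma-\gamma^2$. This is at most $-1$ when $\gamma\ge1$. ∎

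The uncorrected method converges for $\lambda K<2$ whenever $A$ is $1/K$-cocoercive and a solution exists [2]. One might expect Corollary 4.5 to extend to such operators, at least for small steps. It does not.

**Theorem 4.6.** *For all $\lambda,K>0$ there are a $1/K$-cocoercive operator $A:\ell^2\to\ell^2$ with $A0=0$ and a starting point such that*

$$z_n=v_n-\lambda Av_n,\qquad v_{n+1}=z_n-\lambda(Av_n-Az_n)$$

*satisfies $\|v_n\|\to\infty$.*

*Proof.* Normalize $\lambda=1$, so that $A$ must be $\kappa$-cocoercive, and index from $n=0$. We first build an unbounded orbit whose points satisfy the cocoercivity inequalities with some slack. We then use the slack to add a coordinate that makes the origin a zero. Parameters $h,\sigma,\varepsilon,R$ are chosen in this order, and $C_0,C_1,C_2$ are absolute constants.

*Step 1: the space.* For $h\ge2$, consider the arc

$$\xi=1-\frac{1-e^{i\psi}}{2h},\qquad 0\le\psi\le\frac\pi2.$$

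Along it, $|\xi|$ decreases and stays in $[\frac12,1]$. The argument $\varphi=\arg\xi$ increases from $0$ to some $\varphi_1$ with positive derivative, and we use it as the parameter. With $u=1-\xi$, we have, for $\varphi>0$,

$$\operatorname{Re}\frac1u=h,\qquad 1-|\xi|^2=(2h-1)|u|^2,\qquad \sin\varphi\le|u|\le\sqrt2\,\varphi.\tag{4.13}$$

Let $H_0=L^2((0,\varphi_1),\varphi\,d\varphi;\mathbb C)$, regarded as a real Hilbert space. Put $a_n=\xi^n$ and $g_n=a_n-a_{n+1}=u\xi^n$. By (4.13), $-\log|\xi|$ is comparable to $\varphi^2$. Integration gives, with constants depending on $h$,

$$\|a_n\|^2\asymp\frac1{n+1},\qquad\|g_n\|\asymp\frac1{n+1}.\tag{4.14}$$

We claim that

$$0\le\|a_m\|^2-\|a_n\|^2\le C_0h\|a_m-a_n\|^2\qquad(m<n).\tag{4.15}$$

Let $j=n-m$. Then $1-|\xi|^{2j}\le\min\{1,4hj\varphi^2\}$ and $|1-\xi^j|\ge|\sin j\varphi|$. For $0<x\le\varphi_1$, it follows that

$$\int_0^x(1-|\xi|^{2j})\varphi\,d\varphi\le2hx^2\min\{1,j^2x^2\}\le C_0h\int_0^x|1-\xi^j|^2\varphi\,d\varphi .$$

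The nonincreasing function $|\xi|^{2m}$ is a positive superposition of indicators of intervals $(0,x)$. It may therefore be inserted in both integrals, which proves (4.15).

For any $m,n\ge0$, write $P=a_{m+1}-a_n$. Since $\|a_j\|^2-\|a_{j+1}\|^2=(2h-1)\|g_j\|^2$ and $\|g_{m+1}\|\ge\frac12\|g_m\|$, inequality (4.15) gives

$$\|g_m\|\le C_1\|P\|\qquad(n\ne m+1).\tag{4.16}$$

*Step 2: the orbit.* For $0<\sigma<\frac12$, define

$$x_n=(u^{-1}+1-\sigma)(\xi^n-1),\qquad y_n=x_n-a_n,\qquad b_n=a_{n+1}+\sigma g_n .$$

These are polynomials in $\xi$, so they belong to $H_0$. They satisfy $x_{n+1}=y_n-(a_n-b_n)$. By monotone convergence,

$$\|x_n\|^2\ge\int_0^{\varphi_1}\frac{(1-|\xi|^n)^2}{2\varphi}\,d\varphi\longrightarrow\infty .$$

We assign the value $a_n$ to $x_n$ and the value $b_n$ to $y_n$. Note that

$$y_m-y_n=(u^{-1}-\sigma)(a_m-a_n),\qquad b_m-b_n=(1-(1-\sigma)u)(a_m-a_n).$$

Thus $\|b_m-b_n\|\le\|a_m-a_n\|$, and (4.13) gives

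$$\min\big\{\langle a_m-a_n,x_m-x_n\rangle,\ \langle b_m-b_n,y_m-y_n\rangle\big\}\ge(h-1)\|a_m-a_n\|^2.\tag{4.17}$$

For mixed pairs,

$$b_m-a_n=P+\sigma g_m,\qquad y_m-x_n=(u^{-1}+1-\sigma)P+(1-\sigma)g_m.$$

Their inner product is

$$(h+1-\sigma)\|P\|^2+(1-\sigma^2)\langle P,g_m\rangle+\sigma(1-\sigma)\|g_m\|^2+\sigma\langle g_m,P/u\rangle.\tag{4.18}$$

Using $1/u=2h-1/\bar u$, we find

$$\langle g_m,P/u\rangle=(2h-1)\langle g_m,P\rangle-\tfrac12\big(\|P\|^2+\|a_{m+1}\|^2-\|a_n\|^2\big).$$

By (4.15) and (4.16), this has absolute value at most $C_2h\|P\|^2$. Hence (4.18) is at least $(h-C_1-\sigma C_2h)\|P\|^2$ if $n\ne m+1$. If $n=m+1$, it equals $\sigma(1-\sigma)\|g_m\|^2$.

Choose $h$ with $h/2-C_1\ge\kappa(1+C_1)^2+1+C_1^2$. Then choose $\sigma$ with $\sigma C_2\le\frac12$ and $\sigma(1+\kappa)\le\frac12$. For all $m,n$ we obtain

$$\langle b_m-a_n,y_m-x_n\rangle-\kappa\|b_m-a_n\|^2\ge\tfrac\sigma2(\|P\|^2+\|g_m\|^2).\tag{4.19}$$

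By (4.17), the corresponding slack for the other two kinds of pairs is at least $\|a_m-a_n\|^2$.

*Step 3: the zero.* Put $\varepsilon_n=\varepsilon\|a_n\|^2$. In $H_0\times\mathbb R\cong\ell^2$, prescribe

$$v_n=(x_n,R),\qquad z_n=(y_n,R-\varepsilon_n),$$

$$Av_n=(a_n,\varepsilon_n),\qquad Az_n=(b_n,2\varepsilon_n),\qquad A0=0 .$$

These data satisfy both equations of the iteration. By (4.14),

$$|\varepsilon_m-\varepsilon_n|\le C_h\varepsilon\|a_m-a_n\|,\qquad \varepsilon_m\le C_h\varepsilon\|g_m\|.$$

Also $\|a_m-a_n\|\le\|P\|+\|g_m\|$. The last coordinate therefore changes each cocoercivity inequality between orbit points by at most $O(\varepsilon^2)$ times its slack, uniformly in $m,n,R$. Fix $\varepsilon>0$ so small that all these inequalities remain true.

It remains to check the pairs containing the origin. Pointwise,

$$x_n=(u^{-1}+1-\sigma)a_n-(u^{-1}+1-\sigma),\qquad y_n=(u^{-1}-\sigma)a_n-(u^{-1}+1-\sigma).$$

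As in (4.17), the first terms contribute nonnegatively to $\langle a_n,x_n\rangle$ and $\langle b_n,y_n\rangle$. The second terms contribute integrals $\operatorname{Re}\int_0^{\varphi_1}\bar\xi^{\,n}\chi\,d\varphi$. In each case $\chi$ is independent of $n$, and it is smooth on $[0,\varphi_1]$ because $\varphi/u$ is. Since $\xi'\ne0$, integration by parts bounds these integrals by $O(1/(n+1))$.

The squared norms of $Av_n$ and $Az_n$ are also $O(1/(n+1))$, whereas $\varepsilon_n\asymp1/(n+1)$. For sufficiently large $R$, therefore,

$$\langle Av_n,v_n\rangle\ge\kappa\|Av_n\|^2,\qquad \langle Az_n,z_n\rangle\ge\kappa\|Az_n\|^2\qquad(n\ge0).$$

The pairwise inequalities show that $A$ is well defined and $\kappa$-cocoercive on the prescribed set. Lemma 2.3 extends it to the whole space. ∎

**Remark 4.7.** If $\lambda_1K\le\mu$, the self-adaptive rule of (1.2) never changes the step size. That rule therefore does not prevent the divergence in Theorem 4.6, however small $\mu$ is.

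## 5. Applications

**The split linear inverse problem.** The LASSO minimizes $\frac12\|\mathsf Du-y\|^2+\omega\|u\|_1$ for a matrix $\mathsf D$ and a weight $\omega>0$. The gradient of its data term is affine with a self-adjoint linear part. For such operators, the whole scheme (1.2) can be justified with its reversed sign.

**Theorem 5.1.** *Let $H_1,H_2$ be real Hilbert spaces, and assume the following.*

1. *$Au=Mu-u^0$ on $H_1$, where $M$ is bounded, self-adjoint and positive semidefinite, and $B$ is maximal monotone.*
2. *$L:H_1\to H_2$ is bounded and linear, $S$ is $\zeta$-demimetric, and $T$ is $k$-demicontractive. Both $I-S$ and $I-T$ are demiclosed at $0$, and $\Gamma\ne\emptyset$.*
3. *$f$ is a Meir–Keeler contraction, $\lambda_1>0$, $0<\nu<1-k$, and $\{\sigma_n\}$ lies in a compact subset of $(0,1)$.*
4. *$\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\alpha_n\ge0$ and $\alpha_n\|u_n-u_{n-1}\|=o(\beta_n)$.*

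*If $0<\mu<\sqrt2-1$, then (1.2) converges strongly to the unique point $p=P_\Gamma f(p)$. For every $\mu\in(\sqrt2-1,1)$ and $\nu\in(0,1)$, there are data in $\mathbb R^2$ satisfying these assumptions for which $\|u_n\|\to\infty$.*

*Proof.* The set $\Gamma$ is closed and convex, and $P_\Gamma f$ is a Meir–Keeler contraction, so $p$ exists and is unique. The steps $\lambda_n$ decrease to a positive limit. Put $d_n=v_n-z_n$, $M_n=\lambda_nM$ and $\mu_n=\mu\lambda_n/\lambda_{n+1}$. Then $\|M_nd_n\|\le\mu_n\|d_n\|$ and $\mu_n\to\mu$.

Monotonicity of $B$ gives $\langle d_n-M_n(v_n-p),z_n-p\rangle\ge0$. Since $q_n=z_n-M_nd_n$,

$$\begin{aligned}
\|v_n-p\|^2-\|q_n-p\|^2
&\ge\|d_n\|^2+2\langle M_n(v_n-p),v_n-p\rangle-2\langle M_nd_n,d_n\rangle-\|M_nd_n\|^2\\
&\ge(1-2\mu_n-\mu_n^2)\|d_n\|^2 .
\end{aligned}$$

The last coefficient has a positive limit when $\mu<\sqrt2-1$.

The rest of the convergence proof is the usual viscosity argument. Put $y_n=(1-\nu)q_n+\nu Tq_n$. The demimetric inequalities yield

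$$\|v_n-p\|^2\le\|x_n-p\|^2-\tfrac{1-\sigma_n}{\sigma_n}\|x_n-v_n\|^2,$$

$$\sigma_n(1-\zeta)\|(I-S)Lx_n\|\le\|L\|\|x_n-v_n\|,$$

$$\|y_n-p\|^2\le\|q_n-p\|^2-\nu(1-k-\nu)\|q_n-Tq_n\|^2 .$$

Thus, for some $c>0$ and all large $n$,

$$\|y_n-p\|^2\le\|x_n-p\|^2-cE_n,\qquad E_n=\|x_n-v_n\|^2+\|d_n\|^2+\|q_n-Tq_n\|^2 .$$

Let $\rho_n=\|u_n-p\|$. Lemma 2.4 with $\varepsilon=1$ gives $\rho_{n+1}\le(1-(1-\varrho_1)\beta_n)\rho_n+O(\beta_n)$, so all the sequences are bounded. Expanding the last line of (1.2), we get

$$\rho_{n+1}^2\le\rho_n^2-cE_n+2\beta_n\langle f(v_n)-y_n,y_n-p\rangle+o(\beta_n).\tag{5.1}$$

Fix $\varepsilon>0$. We claim that, for some $\delta>0$ and all large $n$, the inequality $\rho_n\ge\varepsilon$ implies $\rho_{n+1}^2\le\rho_n^2-\delta\beta_n$. Otherwise there is a subsequence along which

$$\rho_n\ge\varepsilon,\qquad \liminf\frac{\rho_{n+1}^2-\rho_n^2}{\beta_n}\ge0,\qquad u_n\rightharpoonup\bar u.$$

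Along it, (5.1) forces $E_n\to0$. Hence $x_n,v_n,z_n,q_n,y_n$ all differ from $u_n$ by $o(1)$, and $d_n/\lambda_n-Md_n\in(A+B)z_n$ tends to zero. Maximal monotonicity of $A+B$ and demiclosedness give $\bar u\in\Gamma$. Therefore

$$\limsup\langle f(v_n)-y_n,y_n-p\rangle\le-(1-\varrho_\varepsilon)\varepsilon^2+\langle f(p)-p,\bar u-p\rangle<0,$$

which contradicts (5.1) and proves the claim. Since $\sum\beta_n=\infty$, we have $\rho_n<\varepsilon$ infinitely often. Since also $\rho_{n+1}^2\le\rho_n^2+O(\beta_n)$, the claim gives $\limsup\rho_n\le\varepsilon$. Thus $u_n\to p$.

Now let $\mu>\sqrt2-1$. In $\mathbb R^2$ take $A=\operatorname{diag}(0,\mu)$, $L=S=I$, $f=0$, $\alpha_n=0$ and $\lambda_1=1$. Then $\lambda_n=1$ for all $n$. Let $B$ be the normal cone operator of the line spanned by $(\cos\varphi,\sin\varphi)$. The reversed step is linear and sends $(1,0)$ to

$$q=(\cos^2\varphi,\ (1+\mu)\sin\varphi\cos\varphi).$$

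Since $\|q\|^2=1+((1+\mu)^2-2)\varphi^2+O(\varphi^4)$, we can fix $\varphi>0$ with $\|q\|>1$. Choose $s\in(1/\|q\|,1)$, and let $W$ be $s$ times the rotation that carries $q$ to $(\|q\|,0)$.

As $\|W\|<1$, all small $c>0$ satisfy $\langle x-Wx,x\rangle\ge\frac{1+c}2\|x-Wx\|^2$ for every $x$. For such a $c$ with $(1+c)\nu\le1$, the map $T=I+(W-I)/\nu$ is $k$-demicontractive with $1-k=(1+c)\nu>\nu$. Here $\Gamma=\{0\}$. Starting from $u_1=(1,0)$, we get

$$u_{n+1}=(1-\beta_n)s\|q\|\,u_n,$$

and hence $\|u_n\|\to\infty$. ∎

## 6. Numerical Illustrations

The examples here are computed in closed form. Table 1 lists the tolerance $\Theta$, measured in multiples of the length of Tseng's correction.

**Table 1.** Corrections of arbitrary direction are safe for all problems satisfying (A1)–(A3) exactly when $\theta<\Theta(\lambda K)$.

| $\lambda K$ | 0.25 | 0.5 | 0.75 | 0.886 | 1 | 1.25 | 1.5 | 1.75 |
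|---|---|---|---|---|---|---|---|---|
| $\Theta$ (rounded) | 4 | 2 | 1.265 | 1 | 0.816 | 0.478 | 0.222 | 0.082 |

**Example 6.1.** Identify $\mathbb R^2$ with $\mathbb C$. In (1.2), take $Au=iu$, $B=0$, $L=S=T=I$, $f=0$, $\alpha_n=0$ and $\lambda_1=\lambda\le\mu$. Then

$$u_{n+1}=(1-\beta_n)(1+\lambda^2-i\lambda)u_n.$$

If $u_1\ne0$ and $\beta_n\in(0,1)$ tends to zero, this sequence diverges. Thus [7, Theorem 4.1] cannot hold for all monotone Lipschitz operators with the printed sign.

**Example 6.2.** The right side of (3.1) cannot be replaced by $\sigma\|v_n-z_n\|$, however small $\sigma>0$ is. On $\ell^2\times\mathbb R$, take $\lambda=1$, $G=0$ and

$$F(x,y)=\tfrac12\sum_{j\ge1}2^{-j}x_j^2.$$

Start from $x_j=1/j$, $y=0$, and set $v_{n+1}=z_n+(0,\sigma\|d_n\|)$. For $2^{j-1}<n\le2^j$,

$$\|d_n\|\ge\frac{2^{-j}(1-2^{-j})^{n-1}}j\ge\frac{2^{-j}}{4j}.$$

Hence $\sum\|d_n\|=\infty$, and the last coordinate of $v_n$ tends to infinity.

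## 7. Conclusion

For convex composite minimization with a constant step size, the curve $\Theta$ gives the exact tolerance of forward–backward splitting to errors proportional to Tseng's correction. Below this curve, the errors are automatically summable and the iterates converge weakly. Cocoercivity alone is insufficient in infinite dimension, even when the only error is the reversed correction and the step is arbitrarily small. For quadratic data terms, the critical safety factor of the full scheme (1.2) is $\sqrt2-1$.

The constant $(\sqrt{73}-5)/4$ is sharp for corrections of arbitrary direction. For the reversed direction alone, with general $F$ and $G$, we have shown only that the critical value of $\lambda K$ lies between this constant and $1$. We have also left undecided the endpoint $\mu=\sqrt2-1$ in Theorem 5.1.
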